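\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{On favorable bets at \textit{baccara banque}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At \textit{baccara banque} a small enough bet can have positive expectation. We ask how much of the money on the table can have this property in a Nash equilibrium when there are $n$ Players instead of two. Cards are assumed to be dealt with replacement, and each Player is assumed to ignore the other Players' hands. For large $n$, the answer is all but a fraction lying between $56.5/n$ and $56.6/n$, and one large bet among equal small ones achieves this. At large tables with bounded stakes we find a break-even stake, never less than the mean stake, that asymptotically separates the favorable bets from the unfavorable ones. These advantages tend to zero as $n$ grows. However, a crowd of small bettors can hold any share of the money below $186745/190336\approx0.9811$, and no share above it, with an advantage bounded away from zero.
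\end{abstract}

\section{Introduction}

At \textit{baccara banque}, Banker plays one hand against two Players, each of the two contests being a game of \textit{baccara chemin de fer}. Kemeny and Snell (1957) solved \textit{chemin de fer}. Studies of \textit{baccara banque} include Downton and Holder (1972), Downton and Lockwood (1976), and Judah and Ziemba (1983). Ethier and Lee (2014) obtained Nash equilibria and two cooperative solutions of a simplified model, for every division of the stakes.

Although the game favors Banker, it need not be unfavorable to both Players. Downton and Lockwood noticed that a Player who carries a tenth of the total stake has positive expectation. Ethier and Lee, whose work is the closest to ours, showed that a Player with less than about 1.7\% of the total stake has an advantage of about 0.476\%, and they supposed this situation to be rare. Our question is how much of the money on the table can enjoy an advantage. We will see that, with enough Players, nearly all of it can.

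Here are the rules, extended to $n$ Players. An amount $a_i>0$, known to everyone, is staked on the hand of Player $i$, and we call $(a_1,\ldots,a_n)$ a \textit{table}. Aces count 1, cards 2--9 count their face value, the other cards count 0, and hands are totaled modulo 10. Everyone receives two cards face down, and a two-card total of 8 or 9 is a \textit{natural}. If Player $i$ or Banker has a natural, their contest is settled on the two-card totals. Otherwise Player $i$ draws a third card, face up, on 0--4, stands on 6 or 7, and has a free choice on 5. Banker, having seen what all the Players have done, then draws or stands as he pleases. Each contest is won, at even money, by the higher total, and nothing is paid on a tie.

We use the simplified model of Ethier and Lee throughout. Cards are dealt with replacement, only the totals of two-card hands are used, and each Player disregards the other Players' hands. The result is a finite $(n+1)$-person zero-sum game in which each Player has two pure strategies. Given a Nash equilibrium, we call a bet \textit{favorable} if its expectation is positive.

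To see why such bets arise, suppose that everyone, Banker included, draws on 0--5 and stands on 6--7. Then every bet is fair. Banker gains by departing from this rule when the exposed cards tell him to, and he weighs those cards by the stakes. A departure prompted by the large bets is, on average, a mistake against the small ones.

We have three findings. First, at a large table with bounded stakes having a nonzero limiting mean and a limiting distribution, there is a break-even stake $a^*$. In every Nash equilibrium, all bets of at most $0.98\,a^*$ are favorable and all bets of at least $1.02\,a^*$ have negative expectation. The margin of 2\% can be made arbitrarily small if $o(n)$ exceptions are allowed. Moreover, $a^*$ exceeds the mean stake unless the limiting distribution is a point mass (Theorem~\ref{breakeven}).

Second, let $\ell_n$ be the infimum, over all tables with $n$ Players and all their Nash equilibria, of the fraction of the total stake that is not favorable. Our main result (Theorem~\ref{main}) is that
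$$
\frac{56.5}{n}\le\ell_n\le\frac{56.6}{n}\qquad\text{for all sufficiently large }n.
$$
For example, at a large table of one-unit bets, a single bet of 57 units makes all the others favorable (if Banker draws when indifferent), and a single bet of 56 units does not.

Third, suppose that a crowd of Players with individually vanishing shares holds a fraction $s$ of the money, and let $s^*=186745/190336\approx0.981133$. If $s>s^*$, their expectations tend to 0 however the rest is staked. If $0<s<s^*$, their stakes are equal, and the rest is on one hand, then in every Nash equilibrium each of them eventually has an advantage of more than 0.009\% (Theorem~\ref{crowd}). By contrast, the advantages in Theorems~\ref{breakeven} and~\ref{main} are exponentially small in $n$. All three theorems are asymptotic, and we do not estimate how large $n$ must be.

Our probabilistic tools are classical. Lemma~\ref{tilt} combines Cram\'er's (1938) change of measure with a form of the conditional limit theorem of Van Campenhout and Cover (1981) and Csisz\'ar (1984). Lemma~\ref{ratio} is a ratio limit estimate in the spirit of Chung and Erd\H{o}s (1951), adapted to arbitrary real weights. That a small player is seldom pivotal, a fact used in Section~\ref{sec-crowd}, is a theme of Al-Najjar and Smorodinsky (2000). The effect of one large bettor on many small ones in parimutuel wagering, where the mechanism is different, was studied by Bayraktar and Munk (2016).

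The phenomenon also has a counterpart in economics. Olson (1965), writing about the way a group's largest members come to bear its costs, spoke of the exploitation of the great by the small.

\section{Evaluation of the payoffs}\label{sec-payoffs}

A two-card total equals $j$ with probability $q(j)$, where $q(0)=25/169$ and $q(1)=\cdots=q(9)=16/169$. A single card has value 0 with probability $4/13$ and each other value with probability $1/13$. Thus, by drawing instead of standing on $j$, against a hand that is not a natural and has final total $x$, one gains $h_j(x)/13$ on average, where
$$
h_j(x):=\sum_{b=0}^9\text{sgn}(b-x)-10\,\text{sgn}(j-x)=9-2x+10\,\text{sgn}(x-j).
$$

Let $\theta_i:=a_i/(a_1+\cdots+a_n)$ be Player $i$'s \textit{share}, and let $p_i$ be the probability that he draws on 5. We imagine his hand played out even if Banker has a natural. Let $X_i$ be its final total and $K_i$ its \textit{signal}, namely the third-card value if he draws, 10 if he stands, and 11 if he has a natural. The pairs $(X_i,K_i)$ are independent of each other and of Banker's cards. For a Player who draws on 5 with probability $p$, define the \textit{scores}
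$$
z_j^p(k):=\pm21\,E[h_j(X)\mid K=k]\quad(0\le k\le10),\qquad z_j^p(11):=0,
$$
with the plus sign for $j=0,\ldots,5$ and the minus sign for $j=6,7$. We abbreviate $z_j^1$ to $z_j$. Table~\ref{scores} lists the scores that we need.

\begin{table}[htb]
\caption{\label{scores}Signal probabilities $\pi(k)$ and scores when $p=1$. For general $p$, $z_5^p(k)=21N_p(k)/(89+16p)$ if $k\le9$, and $z_5^p(10)=21(11+p)/(3-p)$. In the second column, 420, 105, and the first 416 then become $4(89+16p)$, $89+16p$, and $208(3-p)$.}
\begin{center}
\begin{tabular}{rrrrrr}
\hline
$k$ & $(13)^3\pi(k)$ & $z_4(k)$ & $z_5(k)$ & $z_6(k)$ & $N_p(k)$\\
\hline
0 & 420 & $-21$ & $-85$ & 117 & $-409-16p$\\
1 & 105 & 1 & $-63$ & 127 & $-427+112p$\\
2 & 105 & 23 & $-41$ & 105 & $-285+80p$\\
3 & 105 & 45 & $-19$ & 83 & $-143+48p$\\
4 & 105 & 85 & 3 & 61 & $-1+16p$\\
5 & 105 & 93 & 43 & 39 & $231-16p$\\
6 & 105 & 51 & 51 & $-1$ & $303-48p$\\
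7 & 105 & 9 & 9 & $-9$ & $125-80p$\\
8 & 105 & $-33$ & $-33$ & 33 & $-53-112p$\\
9 & 105 & $-43$ & $-75$ & 75 & $-231-144p$\\
10 & 416 & 126 & 126 & $-21$ & \\
11 & 416 & 0 & 0 & 0 & \\
\hline
\end{tabular}
\end{center}
\end{table}

All scores lie in $[-189,357]$. Since $h_j$ is nonincreasing in $j$,
\begin{equation}\label{monotone}
z_j^p\ge z_4^p\quad(j\le3),\qquad z_7^p\ge z_6^p.
\end{equation}
For $j=4,5,6$, the mean of $z_j^p(K)$ is $21/(13)^3$ times $4511-1280p$, $171$, and $5769-1280p$, respectively. Hence, for every $p$,
\begin{equation}\label{means}
E[z_5^p(K)]=\mu:=\frac{3591}{2197},\qquad E[z_j^p(K)]>30\quad(j\ne5).
\end{equation}
We also read from the table that, for every $p$,
\begin{gather}
z_5^p\ge-101,\quad z_5^p(0)\le-85,\quad z_5^p(9)\ge-75,\quad P(z_5^p(K)<0)<\tfrac12,\label{facts}\\
z_5^p(k)<z_5^p(9-k)\qquad(k=1,2,3,4).\label{pairs}
\end{gather}

Let $\bm K=(K_1,\ldots,K_n)$. We describe Banker's strategy by the probability $\beta_j(\bm K)$ that, holding $j$ and seeing $\bm K$, he \textit{departs} from the rule of drawing on 0--5 and standing on 6--7. If he never departs, a Player who draws on 5 has expectation 0 by symmetry, and a Player who stands on 5 has expectation $-c$, where
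$$
c:=\gamma_5\,\mu=\frac{171\,q(5)}{(13)^4}=\frac{2736}{(13)^6},\qquad \gamma_j:=\frac{q(j)}{13\cdot21}.
$$
Adding the effect of the departures, we find that Player $i$'s expectation per unit stake is
\begin{equation}\label{payoff}
u_i=-c(1-p_i)+\sum_{j=0}^7\gamma_j\,E[z_j^{p_i}(K_i)\beta_j(\bm K)].
\end{equation}

Banker minimizes $\sum_i a_iu_i$, and every value of $\bm K$ has positive probability. His strategy is therefore a best response if and only if, for each $j$,
\begin{equation}\label{best}
\beta_j=1\text{ on }\{S_j<0\},\quad \beta_j=0\text{ on }\{S_j>0\},\quad\text{where }S_j:=\sum_{i=1}^n a_iz_j^{p_i}(K_i).
\end{equation}
In particular, a change in $\bm K$ that strictly decreases $S_j$ cannot decrease $\beta_j$. With the stakes normalized so that $a_i=\theta_i$, and with $x^-:=\max(-x,0)$, Banker's advantage under a best response is
\begin{equation}\label{advantage}
A:=-\sum_i\theta_iu_i=c\sum_i\theta_i(1-p_i)+\sum_j\gamma_jE[S_j^-].
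\end{equation}
It is positive because $S_5<0$ when every third card is 0. As a check, the case $n=1$, $p_1=9/11$ gives $A=679568/[11(13)^6]\approx0.0127991$, the value found by Kemeny and Snell (1957).

\section{Nash equilibrium}\label{sec-nash}

With one or two Players, equilibrium play on 5 involves mixing. We show first that the mixing disappears at the tables that concern us. Given a sequence of tables, a \textit{crowd} is a set $C$ of Players, one such set for each table, with $\max_{i\in C}\theta_i\to0$.

\begin{proposition}\label{draw}
Consider a sequence of tables.

\emph{(a)} Suppose that there is a crowd whose total share is at least $49/50$. Then, eventually, the Nash equilibria are exactly the profiles in which every Player draws on $5$ and Banker makes a best response.

\emph{(b)} Such a crowd exists, from some point on, if each table has a Nash equilibrium with Banker's advantage $A$, where $A\to0$.
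\end{proposition}

\begin{proof}
Take $a_i=\theta_i$.

(a) Let $p_1,\ldots,p_n$ be arbitrary, and let Banker make a best response to them. It suffices to show that drawing on 5 is then strictly better than standing for each Player $i$. All estimates below are uniform in $i$ and in the strategies.

Put $f_j(k):=E[\beta_j(\bm K)\mid K_i=k]$ and $f:=f_5$. Let $\Delta$ be Player $i$'s gain from drawing instead of standing on 5, with the other strategies held fixed. His choice matters only when he holds 5. Standing then produces signal 10 and final total 5, while drawing a card of value $k$ produces signal $k$ and final total $5+k$ modulo 10. For $k=0,\ldots,9$, the values of $h_5$ at the latter totals are $-1,7,5,3,1,-1,-3,-5,-7,-9$. The reasoning that led to \eqref{payoff} therefore gives
\begin{align*}
\frac{(13)^4}{q(5)}\,\Delta&=171+16\bigg[13f(10)-4f(0)-9f(9)+\sum_{k=1}^4(9-2k)\big(f(k)-f(9-k)\big)\bigg]\\
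&\qquad{}+O\Big(\max_{j\ne5}\max_k f_j(k)\Big).
\end{align*}
The sum over $k$ is nonnegative by \eqref{pairs} and \eqref{best}.

Given $K_i=k$, the crowd's contribution to $S_j$ has variance tending to 0. If $j\ne5$, its mean is at least $29.4-o(1)$ by \eqref{means}, and the remaining Players contribute at least $-189/50$. So $f_j(k)\to0$ by Chebyshev's inequality.

If $j=5$, the crowd's contribution exceeds $1.6$ with conditional probability tending to 1, because $49\mu/50>1.6$. When it does, $S_5\le0$ implies
$$
\sum_{l\notin C}\theta_l\big(z_5^{p_l}(K_l)^--80\big)>0.
$$
Given $K_i=9$, the term $l=i$, if present, is negative by \eqref{facts} and may be deleted. For the other terms, \eqref{facts} gives $E[z_5^{p_l}(K_l)^-]\le50.5$. By Markov's inequality, the displayed event has conditional probability at most $50.5/80<0.64$. Hence $f(9)\le0.64+o(1)$, and
$$
(13)^4\Delta/q(5)\ge171-64-144(0.64)-o(1)=14.84-o(1).
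$$

(b) Fix $\eta>0$ and let $B:=\{i:\theta_i>\eta\}$, a set of at most $1/\eta$ Players. Suppose that its total share exceeds $1/50$. With probability at least $(356/2197)^{1/\eta}$, every Player in $B$ has signal 0. Given this event, the mean of $S_5$ is at most $-85/50+49\mu/50<-0.09$. By \eqref{advantage} and Jensen's inequality,
$$
A\ge0.09\,\gamma_5\,(356/2197)^{1/\eta}.
$$
Since $A\to0$, the share of $B$ is eventually at most $1/50$. Now let $\eta$ tend to 0 slowly enough along the sequence, and take $C$ to be the complement of $B$.
\end{proof}

Next we show that, when everyone draws on 5, smaller bets do at least as well as larger ones.

\begin{proposition}\label{order}
Suppose that every Player draws on $5$ and Banker makes a best response. If $a_i<a_l$, then $u_i\ge u_l$.
\end{proposition}

\begin{proof}
Let $\bm K'$ be $\bm K$ with coordinates $i$ and $l$ interchanged. The two vectors have the same distribution, so
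$$
u_i-u_l=\frac12\sum_j\gamma_j\,E\big[\big(z_j(K_i)-z_j(K_l)\big)\big(\beta_j(\bm K)-\beta_j(\bm K')\big)\big].
$$
If $z_j(K_i)>z_j(K_l)$, then $S_j$ is strictly smaller at $\bm K$ than at $\bm K'$, so $\beta_j(\bm K)\ge\beta_j(\bm K')$. The opposite case is symmetric.
\end{proof}

\begin{remark}
If the stakes lie in a fixed interval $[1,L]$ and $n$ is large, the equilibria of Proposition~\ref{draw} also solve the game in which the Players form a coalition, with or without correlation. Indeed, fix Banker's equilibrium strategy. By Table~\ref{scores} and \eqref{monotone}, each $z_j(K)$ has positive mean even for a Player who stands on 5. By Hoeffding's inequality, Banker therefore departs with exponentially small probability against every pure strategy of the coalition. Standing on 5 costs the coalition at least $c$, so it is never worthwhile. At such tables the three solution concepts of Ethier and Lee (2014) agree.
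\end{remark}

\section{Break-even stake}\label{sec-break}

Let $K$ have distribution $\pi$, and put $Z:=z_5(K)$ and
$$
\psi(t):=\log E[e^{-tZ}],\qquad \pi_t(k):=\pi(k)e^{-tz_5(k)-\psi(t)}.
$$
Under $\pi_t$, the score $Z$ has mean $-\psi'(t)$ and variance $\psi''(t)$. The function $\psi$ is strictly convex and has a unique minimizer $\lambda$. We show in Appendix A that
\begin{equation}\label{lambda}
0.00031575<\lambda<0.00031576.
\end{equation}

We consider sequences of tables, with $n\to\infty$ possibly along a subsequence, that satisfy the following condition.
\begin{quote}
(B) The stakes lie in a fixed interval $[0,L]$, and their empirical distribution converges weakly to a distribution $\nu$ with mean $\bar a>0$.
\end{quote}
Zero stakes are permitted in the lemmas, as a way of leaving Players out of a sum. The function $I(s):=\int\psi(sa)\,\nu(da)$ is strictly convex, has $I'(0)<0$, and tends to $\infty$ as $s\to\infty$. Let $\Lambda>0$ be its minimizer. The \textit{break-even stake} is $a^*:=\lambda/\Lambda$. Equivalently, it is the unique positive solution of
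\begin{equation}\label{astar}
\int a\,\psi'(\lambda a/a^*)\,\nu(da)=0.
\end{equation}

\begin{theorem}\label{breakeven}
Assume \emph{(B)}, and choose any Nash equilibrium at each table.

\emph{(a)} $a^*\ge\bar a$, with equality if and only if $\nu$ is a point mass.

\emph{(b)} For each $\varepsilon>0$, all but $o(n)$ of the Players with $a_i\le a^*-\varepsilon$ have $u_i>0$, and all but $o(n)$ of those with $a_i\ge a^*+\varepsilon$ have $u_i<0$.

\emph{(c)} For large $n$, every Player with $a_i\le0.98\,a^*$ has $u_i>0$, and every Player with $a_i\ge1.02\,a^*$ has $u_i<0$.
\end{theorem}

We need two lemmas. In both, (B) holds and every Player draws on 5. Write $Z_i:=z_5(K_i)$, $S:=\sum_ia_iZ_i$, and $F_n(x):=P(S\le x)$. Call a quantity \textit{negligible} if it is $O(e^{n(I(\Lambda)-\delta)})$ for some $\delta>0$.

\begin{lemma}\label{tilt}
\emph{(a)} For each fixed $x$, $F_n(x)=e^{nI(\Lambda)+o(n)}$.

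\emph{(b)} For $j\ne5$, $P(S_j\le0)$ is negligible.

\emph{(c)} Fix $x'\le x$ and a function $g$ on the signals. For each $n$, let $G$ be a set of Players and let $\beta$ be a random variable with $1_{\{S\le x'\}}\le\beta\le1_{\{S\le x\}}$. Then
$$
E\Big[\beta\sum_{i\in G}g(K_i)\Big]=E[\beta]\,\Big(\sum_{i\in G}\sum_k g(k)\pi_{\Lambda a_i}(k)+o(n)\Big).
$$
\end{lemma}

\begin{proof}
Let $P_s$ make the signals independent with distributions $\pi_{sa_i}$. Then $dP/dP_s=e^{sS+nI(s)+o(n)}$, where the $o(n)$ term is nonrandom. Consequently, for every event $D$,
\begin{equation}\label{chernoff}
P(D\cap\{S\le x\})\le e^{nI(\Lambda)+o(n)}P_\Lambda(D).
\end{equation}

(a) The upper bound is a case of \eqref{chernoff}. If $s>\Lambda$, then $S/n\to-I'(s)<0$ in $P_s$-probability, so
$$
F_n(x)\ge P(-2nI'(s)\le S\le x)\ge e^{nI(s)-2nsI'(s)+o(n)}.
$$
Let $s$ decrease to $\Lambda$.

(b) By \eqref{monotone} we need only treat $j=4$ and $j=6$. Table~\ref{scores} shows that $z_4\ge z_5$. It also shows that $2z_6(K)$ is stochastically larger than $Z$. In detail, $2z_6\ge-42$ and $Z\le126$, while
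\begin{align*}
(13)^3P(2z_6(K)<0)&=626<630=(13)^3P(Z\le-42),\\
(13)^3P(2z_6(K)<126)&=1357<1361=(13)^3P(Z\le0).
\end{align*}
Neither $z_4(K)$ nor $2z_6(K)$ has the distribution of $Z$, so their Laplace transforms are strictly smaller than $e^{\psi(t)}$ for all $t>0$. It follows that $E[e^{-\Lambda S_4}]$ and $E[e^{-2\Lambda S_6}]$ are negligible, and these bound the two probabilities.

(c) Let $D$ be the event that $\sum_{i\in G}g(K_i)$ differs from its $P_\Lambda$-mean by more than $\varepsilon n$. By Hoeffding's inequality and \eqref{chernoff}, $P(D\cap\{S\le x\})$ is negligible. By (a), it is therefore $o(E[\beta])$. Since $\varepsilon>0$ is arbitrary, the result follows.
\end{proof}

The next lemma says that $F_n$ is nearly exponential on bounded intervals, whatever arithmetic relations hold among the stakes.

\begin{lemma}\label{ratio}
Uniformly for $x$ in bounded intervals,
$$
e^{\Lambda x-\lambda}-o(1)\le\frac{F_n(x-)}{F_n(0)}\le\frac{F_n(x)}{F_n(0)}\le e^{\Lambda x+\lambda}+o(1).
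$$
\end{lemma}

\begin{proof}
By \eqref{astar}, the support of $\nu$ contains a point $b$ with $0<b\le a^*$. We claim that, for every integer $d$,
\begin{equation}\label{shift}
\liminf_{n\to\infty}F_n(y)/F_n(x)\ge e^{\Lambda bd}\qquad\text{whenever }y>x+bd.
\end{equation}
Suppose first that $d=z_5(k')-z_5(k)$ for two signals $k$ and $k'$. Take $\varepsilon>0$ with $\varepsilon|d|\le y-x-bd$, and let $G:=\{i:|a_i-b|<\varepsilon\}$. Then $\liminf|G|/n>0$. For $i\in G$ we have $x+a_id\le y$, so, by independence,
$$
\frac{P(K_i=k,\,S\le x)}{\pi(k)}\le\frac{P(K_i=k',\,S\le y)}{\pi(k')}.
$$
Summing over $G$ and applying Lemma~\ref{tilt}(c) to each side, we obtain
$$
F_n(x)\sum_{i\in G}e^{-\Lambda a_iz_5(k)-\psi(\Lambda a_i)}\le(1+o(1))F_n(y)\sum_{i\in G}e^{-\Lambda a_iz_5(k')-\psi(\Lambda a_i)}.
$$
Corresponding terms of the two sums have ratio $e^{\Lambda a_id}\ge e^{\Lambda bd-\Lambda\varepsilon|d|}$. Letting $\varepsilon\to0$ proves \eqref{shift} for such $d$.

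The set of $d$ for which \eqref{shift} holds is closed under addition and contains $\pm3$ and $\pm43$, so it contains every integer. Given any $x$ and $y$, take the largest $d$ with $bd<y-x$. Since $\Lambda b\le\lambda$, we get $\liminf F_n(y)/F_n(x)\ge e^{\Lambda(y-x)-\lambda}$. Setting either argument equal to 0 gives the two bounds pointwise. Because $F_n$ is monotone and the bounds are continuous, they hold locally uniformly and also for left limits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{breakeven}]
(a) Put $\chi(t):=t\psi'(t)$. The values of $Z$ lie in an interval of length 211, so $|\psi'''|\le211\psi''$. Hence $\chi''=2\psi''+t\psi'''>0$ on $[0,2/211)$, an interval containing $\lambda$. For $t\ge2/211$,
$$
\chi'(t)\ge\psi'(\lambda+1/211)\ge\psi''(\lambda)\int_0^{1/211}e^{-211r}\,dr>\lambda\psi''(\lambda)=\chi'(\lambda).
$$
Since $\chi(\lambda)=0$, it follows that $\chi(t)>\chi'(\lambda)(t-\lambda)$ for all $t\ge0$ other than $\lambda$. With $s=\lambda/\bar a$, we conclude that $sI'(s)=\int\chi(sa)\,\nu(da)\ge0$, with equality exactly when $\nu$ is a point mass. Thus $\Lambda\le\lambda/\bar a$, with the same case of equality.

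(b) Under (B) the whole table is a crowd, so by Proposition~\ref{draw} every Player eventually draws on 5. For any set $G$ of Players, \eqref{payoff}, \eqref{best}, and Lemma~\ref{tilt} give
$$
\sum_{i\in G}u_i=\gamma_5E[\beta_5]\Big(-\sum_{i\in G}\psi'(\Lambda a_i)+o(n)\Big).
$$
Take $G:=\{i:a_i\le a^*-\varepsilon,\ u_i\le0\}$. The left side is nonpositive, whereas $-\psi'(\Lambda a_i)\ge-\psi'(\lambda-\Lambda\varepsilon)>0$ on $G$. Hence $|G|=o(n)$. The other assertion is proved in the same way.

(c) Select any Player $i$ at each table and put $t:=\Lambda a_i$. Let $F_n$ now refer to the table with $a_i$ replaced by 0, which has the same $\nu$. Given $Z_i=z$, the mean of $\beta_5$ lies between $F_n((-a_iz)-)$ and $F_n(-a_iz)$. By Lemmas~\ref{tilt} and~\ref{ratio},
$$
H_-(t)-o(1)\le\frac{u_i}{\gamma_5F_n(0)}\le H_+(t)+o(1),
$$
where
$$
H_\pm(t):=e^{\pm\lambda}E[Z^+e^{-tZ}]-e^{\mp\lambda}E[Z^-e^{-tZ}].
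$$
Both functions are decreasing, so it suffices to check that $H_-(0.98\lambda)>0>H_+(1.02\lambda)$.

For $0\le t\le1.02\lambda$, we have $E[|Z|e^{-tZ}]\le60$ and $E[Z^2e^{-tZ}]\ge4900$ (Appendix A). By the first bound, $H_\pm(t)$ differs from $E[Ze^{-tZ}]$ by at most $61\lambda$. By the second, $E[Ze^{-tZ}]$, which vanishes at $\lambda$, is at least $98\lambda$ at $t=0.98\lambda$ and at most $-98\lambda$ at $t=1.02\lambda$.
\end{proof}

\section{Least unfavorable share}\label{sec-main}

When all but a few of the stakes are equal, the common stake is itself the break-even stake, and Theorem~\ref{breakeven} does not decide whether it is favorable. This borderline case turns out to be the extremal one. Recall that
$$
\ell_n:=\inf\sum_{i:\,u_i\le0}\theta_i,
$$
where the infimum is over all tables with $n$ Players, with no restriction on the stakes, and over all their Nash equilibria.

\begin{theorem}\label{main}
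\emph{(a)} Fix $w>0$, and suppose that $n-1$ Players stake one unit each and one Player stakes $w$ units. For large $n$, in every Nash equilibrium, the combined expectation of the $n-1$ one-unit bets is negative if $w\le56.5$ and positive if $w\ge56.6$. In the equilibrium in which Banker draws whenever he is indifferent, the same holds for each of these bets separately.

\emph{(b)} For all sufficiently large $n$, $56.5\le n\ell_n\le56.6$.
\end{theorem}

The constants come from the equation $t\psi'(t)=1$, whose root is about $56.54\,\lambda$. Put $t_0:=0.017841$ and $t_1:=0.017871$. By \eqref{lambda} and Appendix A,
\begin{equation}\label{numbers}
56.5\,\lambda<t_0,\qquad t_1<56.6\,\lambda,\qquad \psi'(t_0)<55.99,\qquad \psi'(t_1)>56.03.
\end{equation}

\begin{lemma}\label{key}
Assume \emph{(B)}, and let $S$ and $F_n$ be as in Section~\ref{sec-break}. For each $n$, let $Y=\sum_l b_lZ_l'$ be a finite sum, where $b_l>0$ and the $Z_l'$ are copies of $Z$, independent of each other and of $S$. Let $\beta$ be a $[0,1]$-valued random variable that equals $1$ on $\{S+Y<0\}$ and $0$ on $\{S+Y>0\}$.

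\emph{(a)} If $\Lambda\sum_lb_l\le t_0$ for every $n$, then $\limsup E[S\beta]/F_n(0)<0$.

\emph{(b)} If every $a_i=1$ and $Y=wZ_1'$ with a fixed $w\ge t_1/\lambda$, then $\liminf E[S\beta]/F_n(0)>0$.
\end{lemma}

\begin{proof}
Since $(S+Y)\beta=-(S+Y)^-$,
\begin{equation}\label{identity}
E[S\beta\mid Y=-y]=y\,E[\beta\mid Y=-y]-\int_{-\infty}^yF_n(x)\,dx.
\end{equation}
The conditional mean of $\beta$ lies between $F_n(y-)$ and $F_n(y)$, and the possible values of $y$ are bounded uniformly in $n$. We will also use
$$
E[-\Lambda Ye^{-\Lambda Y}]=E[e^{-\Lambda Y}]\sum_l\Lambda b_l\,\psi'(\Lambda b_l),\qquad (e^\lambda-1)|Y|\le0.04\sum_lb_l.
$$
The first relation follows from independence, and the second from $|Z|\le126$ and \eqref{lambda}.

(a) Apply Lemma~\ref{ratio} to both terms of \eqref{identity}. Only a lower bound on the integral is needed, so it may be truncated to a long bounded interval. We obtain
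\begin{align*}
\frac{\Lambda E[S\beta]}{F_n(0)}&\le E\big[e^{-\Lambda Y}\big(-\Lambda Y+(e^\lambda-1)\Lambda|Y|-e^{-\lambda}\big)\big]+o(1)\\
&\le E[e^{-\Lambda Y}]\Big(\sum_l\Lambda b_l\big(\psi'(\Lambda b_l)+0.04\big)-e^{-\lambda}\Big)+o(1).
\end{align*}
Because $\psi'$ is increasing, the last sum is at most $56.03\,t_0<0.99964$. On the other hand, $e^{-\lambda}>0.99968$ and $E[e^{-\Lambda Y}]\ge e^{-126t_0}$.

(b) Here $\Lambda=\lambda$. We now need an upper bound on the integral, and hence control of its tail. Under $P_\lambda$ the $Z_i$ are independent and identically distributed, with integer values, span 1, mean 0, and variance $\sigma^2:=\psi''(\lambda)$. Gnedenko's local limit theorem (Petrov 1975, Chapter VII) states that
$$
\sigma\sqrt{2\pi n}\,P_\lambda(S=m)-e^{-m^2/(2n\sigma^2)}\to0
$$
uniformly in integers $m$. Thus, for large $n$, $P_\lambda(S=m)\le2P_\lambda(S=0)$ for all $m$, which says that $P(S=m)\le2e^{\lambda m}P(S=0)$. It follows that $F_n(x)/F_n(0)$ is at most a constant times $e^{\lambda x}$, for all $x$. We may therefore apply Lemma~\ref{ratio} to \eqref{identity} in the opposite direction. With $t:=\lambda w\ge t_1$, the result is
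$$
\frac{\lambda E[S\beta]}{F_n(0)}\ge E[e^{-\lambda Y}]\big(t(\psi'(t)-0.04)-e^\lambda\big)-o(1).
$$
Finally, $t(\psi'(t)-0.04)\ge55.99\,t_1>1.0005>e^\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) By Proposition~\ref{draw}, for large $n$ the equilibria are the profiles in which every Player draws on 5 and Banker obeys \eqref{best}. Write $S_5=S+Y$, where $S$ comes from the $n-1$ one-unit bets. Their combined expectation is $\gamma_5E[S\beta_5]$ plus the terms of \eqref{payoff} with $j\ne5$. Those terms are negligible, by Lemma~\ref{tilt}(b) applied to the whole table. The sign is now given by Lemma~\ref{key}, Lemma~\ref{tilt}(a), and \eqref{numbers}. If Banker draws whenever he is indifferent, the one-unit bets have equal expectations by symmetry.

(b) Part (a) with $w=56.6$ gives $\ell_n\le56.6/(n+55.6)$ for large $n$.

For the lower bound, suppose that for infinitely many $n$ there are a table and a Nash equilibrium in which the set $U:=\{i:u_i\le0\}$ has total share less than $56.5/n$. Normalize the stakes by $a_i=n\theta_i$, so that $\sum_{i\in U}a_i<56.5$.

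We first show that these tables satisfy (B) along a subsequence. Since $u_i\ge-1$, Banker's advantage is at most $56.5/n$. By both parts of Proposition~\ref{draw}, every Player eventually draws on 5. The set $U$ is nonempty because $A>0$. By Proposition~\ref{order}, no stake outside $U$ exceeds a stake in $U$. Hence all stakes are less than 56.5, and along a subsequence (B) holds with $\bar a=1$. Theorem~\ref{breakeven}(a) then gives $\Lambda\le\lambda$.

Write $S_5=S+Y$, where $Y$ comes from the Players in $U$ and $S$ from the rest. Replacing the stakes in $U$ by 0 changes the stakes by a bounded total amount, so it leaves $\nu$ and $\Lambda$ unchanged. Moreover, $\Lambda\sum_{i\in U}a_i<56.5\lambda<t_0$. By Lemma~\ref{tilt} and Lemma~\ref{key}(a),
$$
\sum_{i\notin U}a_iu_i=\gamma_5E[S\beta_5]+o(F_n(0))<0
$$
for large $n$ in the subsequence. But every term on the left is positive, a contradiction.
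\end{proof}

\section{A crowd of small bettors}\label{sec-crowd}

Under (B), Lemma~\ref{tilt} shows that Banker departs from his rule with exponentially small probability, so all the $u_i$ are exponentially small. A crowd can keep an advantage as it grows only if the other bets are heavy enough to sway Banker. The lowest value of $Z$ is $-85$ and its mean is $\mu$, so the critical share for the crowd is
$$
s^*:=\frac{85}{85+\mu}=\frac{186745}{190336}\approx0.981133.
$$

\begin{theorem}\label{crowd}
Consider a sequence of tables, and choose any Nash equilibrium at each.

\emph{(a)} If there is a crowd whose total share tends to $s>s^*$, then $\max_i|u_i|\to0$.

\emph{(b)} Let $0<s<s^*$. Suppose that Players $1,\ldots,n-1$ have shares $s/(n-1)$ and Player $n$ has share $1-s$. Then
$$
\liminf_{n\to\infty}\min_{i<n}u_i\ge\frac{356\,c}{2197}=\frac{974016}{(13)^9}\approx0.0000918.
$$
If in addition $s\ge49/50$, then $u_i\to420\,c/2197\approx0.000108$, uniformly in $i<n$.
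\end{theorem}

\begin{proof}
Take $a_i=\theta_i$.

(a) Since $s^*>49/50$, Proposition~\ref{draw} applies. Every Player eventually draws on 5, and, as shown in its proof, $E[\beta_j]\to0$ for $j\ne5$. The crowd's contribution to $S_5$ tends to $s\mu$ in probability, and the other Players contribute at least $-85(1-s)-o(1)$. Since $s\mu>85(1-s)$, we also have $E[\beta_5]\to0$. Now use \eqref{payoff}.

(b) Here some Players may mix. Fix $i<n$, and let $R_j$ be $S_j$ with Player $i$'s term omitted. Whatever his signal, $\beta_j=1_{\{R_j<0\}}$ unless $|R_j|\le357s/(n-1)$. Given $K_n$, the exceptional event confines a sum of $n-2$ independent bounded scores to an interval of length 714. Each score vanishes with probability at least $32/169$ and has mean at least $\mu$, so its variance is at least $32\mu^2/169$. By the Berry--Esseen inequality (Petrov 1975, Chapter V), the distribution function of the sum is uniformly within $O(n^{-1/2})$ of the normal one with the same mean and variance. The exceptional event thus has probability $O(n^{-1/2})$, uniformly in $i$ and in the strategies.

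In equilibrium, Player $i$ does at least as well as he would by always drawing on 5. Since $R_j$ is independent of his hand, \eqref{payoff} and \eqref{means} give
\begin{equation}\label{free}
u_i\ge\sum_j\gamma_j\,E[z_j(K)]\,P(R_j<0)-o(1)\ge c\,P(R_5<0)-o(1).
\end{equation}
The small bettors' contribution to $R_5$ tends to $s\mu$ in probability, whatever their strategies, and $s\mu<85(1-s)$. By \eqref{facts},
$$
P(R_5<0)\ge P(K_n=0)-o(1)\ge356/2197-o(1).
$$

If $s\ge49/50$, then every Player eventually draws on 5 and $P(R_j<0)\to0$ for $j\ne5$. Both inequalities in \eqref{free} are then equalities up to $o(1)$. Also $s\mu>75(1-s)$, so in the limit $R_5$ is negative only when $K_n=0$. This event has probability $420/2197$.
\end{proof}

\section{Summary}

We have studied \textit{baccara banque} with $n$ Players, assuming that cards are dealt with replacement and that each Player ignores the other Players' hands. Banker's equilibrium advantage is always positive, but for large $n$ it can come entirely from one bet while he loses on all the others. The least fraction of the total stake that fails to be favorable is then between $56.5/n$ and $56.6/n$. We have not determined whether $n\ell_n$ converges.

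At large tables with bounded stakes, the favorable bets are asymptotically those below a break-even stake, which is at least the mean stake. The advantages at such tables are exponentially small. If instead one bettor holds a fixed share of more than $1-s^*\approx1.8867\%$ of the money and the remainder is divided equally, all the other bettors have an advantage that stays bounded away from zero. No smaller share has this effect, however it is divided.

\section*{Appendix A. Numerical estimates}

From Table~\ref{scores}, $2197\,E[|Z|]=123501$, and the values of $2197\,E[Z^r]$ for $r=1,2,3,4$ are
$$
3591,\qquad 11451741,\qquad 514297791,\qquad 133257225381.
$$
Taylor's theorem gives
$$
2197\,E[Ze^{-tZ}]=3591-11451741\,t+\tfrac12(514297791)\,t^2-R(t),
$$
where, for $t>0$, $R(t)$ is $133257225381\,t^3/6$ times a factor in $[e^{-126t},e^{85t}]$. The quadratic is approximately $0.750$ at $t=0.00031575$ and $0.637$ at $t=0.00031576$. At both points $0.67<R(t)<0.72$. The left side therefore changes sign between them, which proves \eqref{lambda}.

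For $0\le t\le1.02\lambda$ we have $0.96\le e^{-tZ}\le1.03$. This gives the bounds $E[|Z|e^{-tZ}]\le60$ and $E[Z^2e^{-tZ}]\ge4900$ used in Theorem~\ref{breakeven}(c).

The following exponentials are correct to within $10^{-6}$.

\begin{center}
\begin{tabular}{rrrr}
\hline
$z$ & $2197\,P(Z=z)$ & $e^{-t_0z}$ & $e^{-t_1z}$\\
\hline
$-85$ & 420 & 4.556182 & 4.567815\\
$-75$ & 105 & 3.811699 & 3.820285\\
$-63$ & 105 & 3.077086 & 3.082907\\
$-41$ & 105 & 2.078156 & 2.080714\\
$-33$ & 105 & 1.801740 & 1.803525\\
$-19$ & 105 & 1.403514 & 1.404314\\
0 & 416 & 1.000000 & 1.000000\\
3 & 105 & 0.947884 & 0.947799\\
9 & 105 & 0.851659 & 0.851429\\
43 & 105 & 0.464329 & 0.463730\\
51 & 105 & 0.402568 & 0.401953\\
126 & 416 & 0.105614 & 0.105215\\
\hline
\end{tabular}
\end{center}

Since $\psi'(t)=-E[Ze^{-tZ}]/E[e^{-tZ}]$, we obtain
$$
\psi'(t_0)\approx\frac{220125.8}{3931.588}\approx55.9890,\qquad \psi'(t_1)\approx\frac{220693.2}{3938.201}\approx56.0391,
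$$
each with an error of less than $0.0002$. This proves the last two inequalities in \eqref{numbers}.

\section*{References}
\begin{small}
\begin{description}
\item Al-Najjar, N. I. and Smorodinsky, R. (2000) Pivotal players and the characterization of influence. \textit{J. Econom. Theory} \textbf{92}, 318--342.
\item Bayraktar, E. and Munk, A. (2016) High-roller impact: A large generalized game model of parimutuel wagering. arXiv:1605.03653.
\item Chung, K. L. and Erd\H{o}s, P. (1951) Probability limit theorems assuming only the first moment, I. \textit{Mem. Amer. Math. Soc.} \textbf{6}.
\item Cram\'er, H. (1938) Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es. \textit{Actualit\'es Sci. Indust.} \textbf{736}, 5--23.
\item Csisz\'ar, I. (1984) Sanov property, generalized $I$-projection and a conditional limit theorem. \textit{Ann. Probab.} \textbf{12}, 768--793.
\item Downton, F. and Holder, R. L. (1972) Banker's games and the Gaming Act 1968. \textit{J. Roy. Statist. Soc. Ser. A} \textbf{135}, 336--364.
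\item Downton, F. and Lockwood, C. (1976) Computer studies of baccarat, II: Baccarat-banque. \textit{J. Roy. Statist. Soc. Ser. A} \textbf{139}, 356--364.
\item Ethier, S. N. and Lee, J. (2014) On the three-person game \textit{baccara banque}. arXiv:1410.7052.
\item Judah, S. and Ziemba, W. T. (1983) Three person baccarat. \textit{Oper. Res. Lett.} \textbf{2}, 187--192.
\item Kemeny, J. G. and Snell, J. L. (1957) Game-theoretic solution of baccarat. \textit{Amer. Math. Monthly} \textbf{64}, 465--469.
\item Olson, M. (1965) \textit{The Logic of Collective Action}. Harvard University Press, Cambridge, MA.
\item Petrov, V. V. (1975) \textit{Sums of Independent Random Variables}. Springer, Berlin.
\item Van Campenhout, J. M. and Cover, T. M. (1981) Maximum entropy and conditional probability. \textit{IEEE Trans. Inform. Theory} \textbf{27}, 483--489.
\end{description}
\end{small}

\end{document}
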